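# Risk Prediction for Learned Kernels: When the Kernel Alignment Risk Estimator Holds Uniformly

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian observations, Jacot, Şimşek, Spadaro, Hongler and Gabriel approximate the risk of Kernel Ridge Regression (KRR) in two ways: by a formula involving the Signal Capture Threshold (SCT), and by the Kernel Alignment Risk Estimator (KARE). Their theorem concerns a kernel fixed before the data are seen. We determine when both approximations hold simultaneously over an arbitrary class of kernels and ridges, and hence for a kernel learned from the training set. The answer is given by one number, the *selection width* $\mathfrak w$ of the class. Up to powers of the derivative of the SCT and a term $\tilde O(N^{-1/2})$, the largest relative error is at most $\mathfrak w\log^2(1/\mathfrak w)$. At bounded signal-to-noise ratio it is also at least of order $\min(\mathfrak w,1)$, so the KARE is uniformly consistent if and only if $\mathfrak w\to0$. The width can itself be estimated from the training data. The results cover any $e^{o(N)}$ kernels, multiple kernel learning, and the infinite-dimensional class of all kernels with a given ordered eigenbasis.

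## 1 Introduction

KRR fits labels $y\in\mathbb R^N$ at points $X=(x_1,\dots,x_N)$ by the function

$$\hat f(x)=\tfrac1N K(x,X)\big(\tfrac1N K(X,X)+\lambda I_N\big)^{-1}y .$$

Its quality depends on the kernel $K$ and the ridge $\lambda$. Under a Gaussian model for the observations, the main theorem of Jacot et al. [1, Theorem 6] approximates its expected risk by

$$\tilde R=\partial_\lambda\vartheta\,\big(\|\vartheta(T_K+\vartheta)^{-1}f^*\|^2+\epsilon^2\big).$$

Here $T_K$ is the integral operator of $K$, $\vartheta$ is the SCT, $f^*$ is the true function and $\epsilon$ is the noise level. The relative error is $C/N$ plus a polynomial in $\mathrm{Tr}[T_K]/(\lambda\sqrt N)$. From this they derive the KARE, and they propose to select a kernel by minimizing it.

The selected kernel depends on the data, so a theorem about a fixed kernel says nothing about its risk. Over a rich class the KARE can indeed be wrong by a constant factor. We identify the classes over which the theorem and the estimator remain valid together.

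### 1.1 Contributions

We keep the Gaussian observation model of [1]. The true function is any square-integrable function, and the ridge may be zero.

1. We define the selection width $\mathfrak w$ of a class of kernels. It is an expected supremum involving a single Gaussian observation.

2. We prove that the risk, the KARE and the rescaled training error are all close to $\tilde R$, simultaneously over the class (Theorem 3). The relative error is $C\delta\log^2(1/\delta)$ with $\delta=\mathfrak w+\sqrt{2\log N/N}$. The constant depends only on an upper bound for $\partial_\lambda\vartheta$.

3. We prove a lower bound that matches this for every class, up to logarithmic factors, when $\partial_\lambda\vartheta$ and the signal-to-noise ratio are bounded (Theorem 4). This gives a necessary and sufficient condition for uniform consistency.

4. We bound the width of several classes (Proposition 1) and estimate it from the training data (Theorem 2).

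5. We deduce an oracle inequality, with leading constant one, for kernel selection by the KARE (Corollary 6).

### 1.2 Related Works

The KARE coincides with generalized cross-validation [2]. For a fixed kernel, the theorem of [1] has been strengthened considerably. Cheng and Montanari [3] obtained dimension-free multiplicative approximations, and Cheng [4] extended them to analytic spectral filters.

The closest work is that of Misiakiewicz and Saeed [5]. They prove the risk formula for square-integrable targets and for features that need not be Gaussian. They also prove consistency of the KARE uniformly over an interval of ridges. Uniformity in the ridge is likewise established in [6, 7, 8], and a fixed number of group-wise ridges is treated asymptotically in [9]. We claim no better rate for a single kernel, and we do not treat non-Gaussian features. To our knowledge, the uniform statement for general classes of kernels and its converse are new.

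Generalization bounds for learned kernels [10, 11] control the risk from above but do not identify it. Ying and Campbell [11] already measure a class by a second-order chaos, built from the kernels themselves; ours is built from their SCT filters. In fixed design and in the sequence model, uniform risk estimation over families of linear smoothers goes back to Li [12], Kneip [13], and Beran and Dümbgen [14]. The two random terms in our width, and the special role of monotone filters, have counterparts there. Those results concern the error at the design points.

Our main tool is Gordon's comparison theorem [15]. Its two-sided use through convexity is due to Stojnic and to Thrampoulidis, Oymak and Hassibi [16]. It is applied to ridge regression in [7] and to one-sided uniform risk bounds in [17]. We put the kernel in the outer index of both comparisons, so that no union bound over kernels is needed. We then use analyticity to avoid the square root usually lost in passing from an optimal value to an optimizer.

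### 1.3 Outline

Section 2 fixes the model. Section 3 introduces the width, bounds it, and estimates it from data. Section 4 contains the uniform risk formula, its converse and the application to kernel selection. Complete proofs are in the Appendix.

## 2 Setup

Throughout, $N\ge2$. The letters $C,c$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are also absolute.

### 2.1 Gaussian Observations

Let $\mathcal H$ be a separable real Hilbert space with norm $\|\cdot\|$. In the setting of [1] it is the completion of the continuous functions for $\|\cdot\|_S$, typically an $L^2$ space. The Euclidean norm is written $|\cdot|$.

An *observation* $\xi$ is a centered Gaussian process on $\mathcal H$ with $\mathbb E[\xi(f)\xi(g)]=\langle f,g\rangle$. For a Hilbert–Schmidt operator $B$, the element $B\xi\in\mathcal H$ is defined by $\langle B\xi,f\rangle=\xi(B^*f)$. The sampling operator is $\mathcal Of=(o_1(f),\dots,o_N(f))$, where the $o_i$ are independent observations. The labels are

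$$y=\mathcal Of^*+\eta,\qquad f^*\in\mathcal H,\quad \eta\in\mathbb R^N,\quad \epsilon^2=|\eta|^2/N,$$

with $f^*$ and $\eta$ not both zero.

The noise vector $\eta$ is deterministic and arbitrary. Random noise independent of $\mathcal O$ is covered by conditioning. Replacing $\epsilon^2$ by the noise variance then changes $R$ and $\tilde R$ below by at most the ratio of these two numbers, whatever the kernel.

### 2.2 Predictor, Risk and KARE

We identify a kernel $K$ with its integral operator $T=T_K$, which is positive and of trace class. The Gram matrix is $G=\mathcal OT\mathcal O^T$, that is, $G_{ij}=\langle T^{1/2}o_i,T^{1/2}o_j\rangle$. Put $W=G/N+\lambda I_N$. We allow $\lambda=0$ when $\operatorname{rank}T>N$, in which case $W$ is almost surely invertible. The predictor, its risk and its training error are

$$\hat f=\tfrac1NT\mathcal O^TW^{-1}y,\qquad R=\|\hat f-f^*\|^2+\epsilon^2,\qquad \hat R=\tfrac{\lambda^2}N|W^{-1}y|^2 .$$

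The Stieltjes transform $m$, the KARE $\rho$, and the estimate $\hat V$ of $\partial_\lambda\vartheta$ proposed in [1] are

$$m=\tfrac1N\mathrm{Tr}\,W^{-1},\qquad \rho=\frac{|W^{-1}y|^2}{Nm^2},\qquad \hat V=\frac{\mathrm{Tr}\,W^{-2}}{Nm^2}.$$

### 2.3 Signal Capture Threshold

Let $\Lambda(t)=t-\frac tN\mathrm{Tr}[T(T+t)^{-1}]$. The SCT $\vartheta$ is the unique positive solution of $\Lambda(\vartheta)=\lambda$. We write

$$A=T(T+\vartheta)^{-1},\qquad g=(I-A)f^*,\qquad b^2=\|g\|^2+\epsilon^2,\qquad \tilde R=\partial_\lambda\vartheta\cdot b^2 .$$

The defining equation and its derivative give

$$\tfrac1N\mathrm{Tr}A=1-\lambda/\vartheta,\qquad \tfrac1N\mathrm{Tr}A^2=1-1/\partial_\lambda\vartheta. \tag{1}$$

As $\lambda$ grows, $\vartheta$ increases continuously to infinity and $\partial_\lambda\vartheta$ decreases continuously to $1$.

### 2.4 Classes of Kernels

A *class* is a countable set of kernels, each with a minimal ridge $\lambda_K\ge0$. Its *models* are the pairs $(K,\lambda)$ with $\lambda\ge\lambda_K$. The kernels need not commute. Countability only ensures measurability, and continuous families are handled through dense subsets.

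A class is *$V$-regular* if $\partial_\lambda\vartheta\le V$ for all its models. Discarding the other models makes any class $V$-regular. The condition excludes the interpolation peak. It holds with $V=2$ if $\lambda_K\ge\mathrm{Tr}[T_K]/N$ for each kernel. For a spectrum of order $k^{-\beta}$ with $\beta>1$, it holds down to $\lambda=0$ with $V$ independent of $N$ [1, Propositions 3 and 4].

We also use the notation

$$\Gamma=1+\frac{\|f^*\|^2}{\epsilon^2},\qquad \Gamma_0=\frac{\|f^*\|^2+\epsilon^2}{\inf b^2}\le\Gamma,\qquad r_N=\frac{V^6\log^3N}{\sqrt N}.$$

Unmarked suprema and infima run over the models of the class.

## 3 The Selection Width

For one observation $\xi$, put

$$q(A)=\frac{\|A^{1/2}\xi\|^2-\mathrm{Tr}A}{N},\qquad \ell(g)=\frac{\xi(g)}{\sqrt N}.$$

**Definition.** The *selection width* of a class is

$$\mathfrak w=\mathbb E\,\sup\Big(|q(A)|+\frac{|\ell(g)|}{b}\Big).$$

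For a fixed model both terms are $O(N^{-1/2})$ in mean. The width measures how atypical an observation can be made to look by choosing the model after seeing it.

### 3.1 Behavior of the Width

**Proposition 1.** In each of the following cases, $\mathfrak w\le C\sqrt{D/N}$ whenever $D\le N$.

* **(a)** There are $M$ orthonormal sequences such that every kernel has the form $\sum_k d_kf^{(k)}\otimes f^{(k)}$ for one of them, with arbitrary summable $d_1\ge d_2\ge\dots\ge0$. Then $D=\log(2M\Gamma_0)$. This includes every class of $M$ kernels.

* **(b)** The kernels are $\sum_{j\le k}c_jK_j$, where $\mathrm{Tr}\,T_{K_j}=1$, $c_j\in[0,1]$ and at most $s\ge1$ weights are nonzero, and $\lambda\ge e^{-N}$. Then $D=s\log(kN\Gamma_0)$.

* **(c)** $\mathcal H$ is the $L^2$ space of a probability measure on $\mathbb R^d$, the kernels are $\exp(-\sum_j(x_j-x'_j)^2/l_j)$ with $l_j\in[1/N,N]$, and $\lambda\ge N^{-10}$. Then $D=d\log(N\Gamma_0)$.

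In the other direction, let $f^{(1)},\dots,f^{(k)}$ be orthonormal, with $k\le N$. The $2^k$ kernels $\sum_{j\in S}f^{(j)}\otimes f^{(j)}$, for $S\subset\{1,\dots,k\}$, with $\lambda_K=1/2$, form a $3$-regular class with $\mathfrak w\ge ck/N$.

By (a), learning an entire spectrum along a known ordered basis obeys the same bound as tuning one ridge. By the last example, $e^{cN}$ kernels, or $cN$ free weights, can have width of order one.

### 3.2 Approximation of the Width from the Training Data

The width involves the unknown operators $T_K$ and the unknown function $f^*$. To estimate it, draw a uniform unit vector $\omega\in\mathbb R^N$, independently of the data, and compute

$$\hat{\mathfrak w}=\sup\left(\Big|\frac{\omega^TW^{-1}\omega}{m}-1\Big|+\frac{|\omega^TW^{-1}y|}{|W^{-1}y|}\right).$$

**Theorem 2.** For a $V$-regular class, with probability at least $1-C/N$,

$$\hat{\mathfrak w}\ge cV^{-2}\min(\mathfrak w,1)-Cr_N .$$

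Let $\delta=\mathfrak w+\sqrt{2\log N/N}$. If $\delta\le1/4$ and $V^6\delta\log^2(1/\delta)\le c$, then also $\hat{\mathfrak w}\le CV^4\delta$ with probability at least $1-C/N$.

## 4 Uniform Risk Prediction with KARE

### 4.1 Risk and Training Error over a Class

**Theorem 3 (main theorem).** There is an absolute constant $C_0$ with the following property. Consider a $V$-regular class and $x\ge1$, and put

$$\delta=\mathfrak w+\sqrt{x/N},\qquad \Delta=C_0V^6\,\delta\log^2(1/\delta).$$

Suppose that $\delta,\Delta\le1/4$. Then, with probability at least $1-CNe^{-x}$, **simultaneously for all models of the class**, each of the numbers

$$\frac{R}{\tilde R},\qquad \frac{\rho}{\tilde R},\qquad \frac{\vartheta^2\hat R}{\lambda^2\tilde R}\ \ (\text{if }\lambda>0),\qquad \vartheta m,\qquad \frac{\hat V}{\partial_\lambda\vartheta}$$

lies in $[1-\Delta,1+\Delta]$.

In particular, the conclusion holds for a model chosen from the class by any rule depending on the training data.

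*Proof (sketch; see A.1–A.3).* KRR is the saddle point of a quadratic function, which we deform along a path that keeps $A$ fixed. Gordon's theorem replaces this function by a difference of two squares, with a remainder controlled by $q(A)$ and $\ell(g)$. The saddle value is therefore of order $\delta$ along the path, uniformly over the class. Its derivative along the path is the gap between the rescaled training error and $R$. Its derivative in the ridge gives the gap between the rescaled training error and $\tilde R$. The saddle value is analytic, so each differentiation costs only a factor $\log^2(1/\delta)$. ∎

### 4.2 The Width Condition Is Necessary

**Theorem 4.** For every $V$-regular class and $\epsilon>0$, with probability at least $1/3$,

$$\sup\Big|\frac\rho R-1\Big|\ \ge\ \frac{c\,\min(\mathfrak w,1)}{V^4\,\Gamma^{3/2}}-Cr_N .$$

Together with Theorem 3 for $x=2\log N$, this yields a characterization.

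**Corollary 5.** Consider a sequence of problems with $N\to\infty$ and with $V$ and $\Gamma$ bounded. The following are equivalent:

1. $\mathfrak w\to0$;
2. $\sup|R/\tilde R-1|+\sup|\rho/\tilde R-1|\to0$ in probability;
3. $\sup|\rho/R-1|\to0$ in probability.

### 4.3 Kernel Selection

Regularity need not be known in advance, since it can be enforced through $\hat V$.

**Corollary 6.** Take any class, regular or not, and a number $V\ge4\Gamma_0$. Define $\delta$ and $\Delta$ as in Theorem 3, and suppose that both are at most $1/4$. With probability at least $1-CNe^{-x}$, any model minimizing $\rho$ subject to $\hat V\le V/2$ has risk

$$R\le(1+5\Delta)\inf\tilde R,$$

where the infimum is over all models of the class.

## 5 Conclusion

For regular classes and bounded signal-to-noise ratio, the risk formula of [1] and the KARE both survive an arbitrary data-dependent choice of kernel exactly when the selection width is small. This condition can be checked on the training set. We do not know whether the factor $\log^2(1/\delta)$ is needed, and we have not optimized the powers of $V$. The extension to non-Gaussian observations remains open.

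## Appendix A: Proofs

Sections A.1–A.3 prove Theorem 3 and Corollary 6. Section A.4 proves Theorems 4 and 2, and Section A.5 proves Proposition 1. Three technical lemmas, used throughout, are collected in Section A.6.

### A.1 Objects of Interest and General Strategy

In A.1 and A.2 the number of observations is $n\in\{N-1,N\}$, while all normalizations keep the value $N$. The case $n=N-1$ is needed for the converse.

A *triple* $(A,g,\eta)$ consists of $g\in\mathcal H$, $\eta\in\mathbb R^n$ and an operator $A$ satisfying

$$0\preceq A\preceq I,\qquad \mathrm{Tr}A\le N,\qquad \mathrm{Tr}A^2\le(1-1/V)N .$$

By (1), each model of a $V$-regular class gives a triple. For a triple, put

$$\mu=1-\tfrac1N\mathrm{Tr}A,\quad U=\tfrac1{\sqrt N}\mathcal OA^{1/2},\quad A'=A(2I-A)^{-1},\quad \epsilon^2=\tfrac1N|\eta|^2,\quad b^2=\|g\|^2+\epsilon^2 .$$

For $v\in\mathcal H$, write

$$h=g+A^{1/2}v,\qquad R(v)=\|h\|^2+\epsilon^2,\qquad \mathcal Oh=\mathcal Og+\sqrt NUv .$$

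For $a\in\mathbb R^n$ and $p$ near $1$, define

$$\mathcal L_p(v,a)=\|v\|^2-pR(v)+\tfrac2{\sqrt N}a^T(\mathcal Oh+\eta)-\big(\tfrac1p-1+\mu\big)|a|^2 .$$

Let $J(p)$ be its value at a stationary point, and let $J=J(1)$.

**Lemma 7.** For the triple of a model, set $a=\vartheta W^{-1}y/\sqrt N$ and $v=A^{1/2}(f^*-\hat f)-U^*a$. Then $(v,a)$ is a stationary point of $\mathcal L_1$, we have $R(v)=R$, and

$$J=\tfrac\vartheta N\,y^TW^{-1}y-\langle f^*,g\rangle-\epsilon^2. \tag{2}$$

*Proof.* The identity $(I-A)T=\vartheta A$ gives $(I-A)\hat f=A^{1/2}U^*a$. Hence $f^*-\hat f=g+A^{1/2}v=h$. The training residual is $\mathcal Oh+\eta=\lambda W^{-1}y$, and $\mu=\lambda/\vartheta$. Thus

$$v=A^{1/2}h-U^*a,\qquad \mathcal Oh+\eta=\sqrt N\mu a,$$

and these are the stationarity equations.

Pairing the first equation with $v$ gives $\|v\|^2=\langle h-g,h\rangle-a^TUv$. The second reads $Uv=\mu a-(\mathcal Og+\eta)/\sqrt N$. Therefore

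$$J=\|v\|^2-R+\mu|a|^2=\tfrac1{\sqrt N}a^T(\mathcal Og+\eta)-\langle g,h\rangle-\epsilon^2 .$$

Finally, $\langle g,h\rangle=\langle f^*,(I-A)h\rangle=\langle f^*,g\rangle-a^T\mathcal OAf^*/\sqrt N$, which gives (2). ∎

In this notation,

$$\rho=|a|^2/(\vartheta m)^2,\qquad \hat R=(\lambda/\vartheta)^2|a|^2. \tag{3}$$

### A.2 Uniform Control of the Saddle Point

Put $\nu=1/(8V)$ and $\gamma=\nu^2/32$. We use the convention $0/0=0$.

**Proposition 8.** Consider a countable family of triples whose vectors $\eta$ span a space of dimension at most two. Let $x\ge1$, and suppose that

$$\mathbb E\sup\big(|q(A)|+|q(A')|+|\ell(g)|/b\big)+\sqrt{x/N}\le\delta\le c/V,$$

where the supremum is over the family. With probability at least $1-Ce^{-x}$, for every triple, $\mathcal L_1$ has a unique stationary point $(v,a)$, and

$$UU^*+\mu I\succeq\gamma I,\qquad \|v\|^2+|a|^2\le CV^4b^2, \tag{4}$$

$$|J|\le CV^4\delta\,b^2, \tag{5}$$

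$$\big||a|^2-R(v)\big|\le CV^6\delta\log^2(1/\delta)\,b^2. \tag{6}$$

*Proof.* By homogeneity, we may assume that $b\le1$ for each triple and prove the bounds with $b^2$ replaced by $1$.

**Step 1: the auxiliary event.** Let $\xi$ be an observation, and let $\zeta\sim\mathcal N(0,I_n)$ be independent of it. Put $u=A^{1/2}\xi/\sqrt N$, so that $\|u\|^2=1-\mu+q(A)$.

Let $\delta'=C\delta$. Taking $c$ small, we may assume that $\delta'\le\nu/100$. By Lemma 12 and standard Gaussian tail bounds, the following hold for all triples on an event $\mathcal E$ of probability at least $1-Ce^{-x}$:

$$|q(A)|,\ |q(A')|,\ |\ell(g)|,\ \big||\zeta|^2/N-1\big|\le\delta',\qquad |\zeta^T\eta|/N\le\delta'\epsilon .$$

We have $A^2\preceq A'\preceq(A+A^2)/2$. Hence on $\mathcal E$,

$$\|A^{1/2}u\|^2\le\tfrac1N\mathrm{Tr}A'+\delta'\le1-\tfrac1{2V}+\delta' .$$

In particular, $\|A^{1/2}u\|\le1-\nu$. Also $\|u\|\le2$.

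We apply Lemma 11 four times below. Each time, the outer index includes the triple, and the auxiliary inequality holds on $\mathcal E$. Each application therefore fails with probability at most $2\mathbb P(\mathcal E^c)$. For a given triple, the variables range over bounded sets on which all the functions involved are uniformly continuous. We may thus restrict them to countable dense subsets.

**Step 2: invertibility.** Let $\|v\|=1$ and $\sigma^2=\langle v,(I-A)v\rangle$. Since $\|(I-A^{1/2})v\|\le\sigma$, on $\mathcal E$ we have

$$\|A^{1/2}v\|\ge1-\sigma,\qquad |\langle u,v\rangle|\le1-\nu+2\sigma .$$

The auxiliary counterpart of $|Uv|=\sup_{|a|=1}a^TUv$ is

$$\langle u,v\rangle+\|A^{1/2}v\|\,|\zeta|/\sqrt N\ \ge\ \nu-\delta'-3\sigma .$$

Lemma 11 gives $3\sigma+|Uv|\ge3\nu/4$ for all triples and all unit vectors $v$.

Next let $|a|=1$. The counterpart of $\|U^*a\|=\sup_{\|v\|\le1}a^TUv$ is

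$$\sup_{\|v\|\le1}\big(\langle u,v\rangle+\|A^{1/2}v\|\,\zeta^Ta/\sqrt N\big)\ \ge\ \tfrac12(\nu-\mu-2\delta'),$$

as one sees by taking $v=u/2$. Lemma 11 gives $\mu+\|U^*a\|\ge\nu/4$ for all triples and all unit vectors $a$.

By Cauchy–Schwarz and $\mu^2\le\mu$, these two bounds imply, for all $v$ and $a$,

$$\langle v,(I-A)v\rangle+|Uv|^2\ge\gamma\|v\|^2,\qquad \mu|a|^2+\|U^*a\|^2\ge\gamma|a|^2. \tag{7}$$

Writing $z=(v,a)$, we have $\mathcal L_p=\langle z,\mathcal M_pz\rangle-2\langle z,\beta_p\rangle-pb^2$, where

$$\mathcal M_p=\begin{pmatrix}I-pA&U^*\\U&-(\frac1p-1+\mu)I\end{pmatrix},\qquad \beta_p=\begin{pmatrix}pA^{1/2}g\\-(\mathcal Og+\eta)/\sqrt N\end{pmatrix}.$$

Suppose that $\mathcal M_1z=k=(k_1,k_2)$. Then

$$\langle v,(I-A)v\rangle+\mu|a|^2=\langle v,k_1\rangle-a^Tk_2\le\|z\|\|k\|,$$

$$|Uv|^2\le2|k_2|^2+2\mu|a|^2,\qquad \|U^*a\|^2\le2\|k_1\|^2+2\langle v,(I-A)v\rangle .$$

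With (7), this gives $\gamma\|z\|^2\le3\|z\|\|k\|+2\|k\|^2$, so $\|z\|\le4\|k\|/\gamma$. Since $\mathcal M_1$ is self-adjoint, it is invertible with $\|\mathcal M_1^{-1}\|\le4/\gamma$. For complex $p$ with $|p-1|\le\gamma/16$, we have $\|\mathcal M_p-\mathcal M_1\|\le2|p-1|$, and hence $\|\mathcal M_p^{-1}\|\le8/\gamma$.

Chevet's inequality (see [15]) states that

$$\mathbb E\sup|\mathcal Og|\le C\big(\sqrt n\,\sup\|g\|+\mathbb E\sup|\xi(g)|\big).$$

With Gaussian concentration, it gives $\sup|\mathcal Og|\le C\sqrt N$ with probability at least $1-e^{-x}$. Thus $\|\beta_p\|\le C$.

Consequently, on the disc $|p-1|\le\gamma/16$, the stationary point $(v_p,a_p)=\mathcal M_p^{-1}\beta_p$ has norm at most $B=CV^2$. The function $J(p)=-\langle\beta_p,\mathcal M_p^{-1}\beta_p\rangle-pb^2$, with the pairing extended bilinearly, is holomorphic and bounded by $CV^2$ there. In particular, (4) holds.

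**Step 3: the saddle value.** Let $p\in[1-\gamma/16,1]$. Then $\mathcal L_p$ is convex in $v$ and concave in $a$, so $(v_p,a_p)$ is a saddle point. For any $B'>0$,

$$\inf_{\|v\|\le B}\ \sup_{|a|\le B'}\mathcal L_p\ \le\ J(p)\ \le\ \sup_{|a|\le B}\ \inf_{\|v\|\le B'}\mathcal L_p. \tag{8}$$

The auxiliary function is obtained by replacing $a^T\mathcal Oh$ with $|a|\xi(h)+\|h\|\zeta^Ta$. Put $s=(\|h\|\zeta+\eta)/\sqrt N$. Completing two squares gives

$$\mathcal L_p^{\rm aux}=\big\|v+|a|u\big\|^2-\tfrac1p|a-ps|^2+\Big[p\big(|s|^2-R(v)\big)-|a|^2q(A)+2|a|\ell(g)\Big].$$

On $\mathcal E$, the bracket is at most $C\delta(1+\|v\|^2+|a|^2)$ in absolute value.

Take $B'=CB$. Given $\|v\|\le B$, the choice $a=ps$ is allowed and gives $\mathcal L_p^{\rm aux}\ge-C\delta B^2$. Given $|a|\le B$, the choice $v=-|a|u$ is allowed and gives $\mathcal L_p^{\rm aux}\le C\delta B^2$.

Apply Lemma 11 to the left side of (8), with outer index (triple, rational $p$, $v$). For the right side, apply it to $-\mathcal L_p$ with outer index (triple, rational $p$, $a$), using the symmetry of the Gaussian laws. By continuity in $p$, we obtain

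$$|J(p)|\le CV^4\delta\quad\text{for all triples and all }p\in[1-\gamma/16,1].$$

This contains (5).

**Step 4: differentiation.** By stationarity, $J'(1)=\partial_p\mathcal L_p(v,a)|_{p=1}=|a|^2-R(v)$. Lemma 13, applied to $z\mapsto J(1-z)$ with radius $\gamma/16$, gives (6). ∎

### A.3 The Risk Formula

**Proof of Theorem 3.** For a model, $A'=T(T+2\vartheta)^{-1}$. This is the operator $A$ of the same kernel at a larger ridge. Hence Proposition 8 applies, with $2\delta$ in place of $\delta$, to the models with rational ridge. Its conclusions extend to all ridges by continuity.

We apply it to $N+1$ problems: the given one, and the problems $(f^*,\eta)=(0,\sqrt Ne_i)$, where $e_i$ is the $i$-th coordinate vector. The latter have $g=0$, so their width is at most $\mathfrak w$. We work on the intersection of these $N+1$ events.

Fix one of the problems and a model $(K,\lambda)$. Define

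$$H(\lambda')=\tfrac1Ny^T(G/N+\lambda')^{-1}y,\qquad \tilde H(t)=\langle f^*,(T+t)^{-1}f^*\rangle+\epsilon^2/t,$$

$$F(z)=\vartheta\big[H(\Lambda(t))-\tilde H(t)\big],\qquad t=(1+z)\vartheta .$$

For real $z\in[0,1]$, the number $t$ is the SCT of another model of the class. By (2), the saddle value of that model is $(1+z)F(z)$, and its value of $b$ is at most $(1+z)b$. So (5) gives

$$|F(z)|\le CV^4\delta\,b^2,\qquad z\in[0,1].$$

Now let $z$ be complex with $|z|\le\gamma/10$. For every $d\ge0$ we have $|d+t|\ge(d+\vartheta)/2$. Hence

$$|\tilde H'(t)|\le4b^2/\vartheta^2,\qquad |\Lambda'(t)|=\big|1-\tfrac1N\mathrm{Tr}[T^2(T+t)^{-2}]\big|\le5 .$$

In particular, $|\Lambda(t)-\lambda|\le\gamma\vartheta/2$.

Since $T\succeq\vartheta A$, (4) gives $W\succeq\vartheta(UU^*+\mu I)\succeq\gamma\vartheta I$. Thus $F$ is holomorphic on the disc, and $|H'(\Lambda(t))|\le4|a|^2/\vartheta^2$. It follows that $|F'|\le20|a|^2+4b^2$, and so $|F|\le CV^4b^2$ on the disc.

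We have $F'(0)=b^2-|a|^2/\partial_\lambda\vartheta$. Lemma 13 therefore yields

$$\big||a|^2/\tilde R-1\big|\le CV^6\delta\log^2(1/\delta). \tag{9}$$

For the given problem, (9), (6) and $b^2\le\tilde R$ prove the claim about $R$. The claim about $\hat R$ follows from (9) and (3).

For the $i$-th pure-noise problem, (2) and (5) control $\vartheta(W^{-1})_{ii}-1$, while (9) controls $\vartheta^2(W^{-2})_{ii}/\partial_\lambda\vartheta-1$. Averaging over $i$ proves the claims about $m$ and $\hat V$. The claim about $\rho$ then follows from (3). ∎

**Proof of Corollary 6.** Apply Theorem 3 to the models with $\partial_\lambda\vartheta\le V$. Their width is at most $\mathfrak w$, and the proof above uses only an upper bound on the width. Call a model *admissible* if $\hat V\le V/2$.

The function $\lambda\mapsto\hat V$ is nonincreasing, because $(\mathrm{Tr}W^{-2})^2\le\mathrm{Tr}W^{-1}\,\mathrm{Tr}W^{-3}$. If a model has $\partial_\lambda\vartheta>V$, then at some larger ridge $\partial_\lambda\vartheta=V$, and there $\hat V\ge3V/4$. Such a model is not admissible. Thus Theorem 3 covers all admissible models. Conversely, every model with $\partial_\lambda\vartheta\le V/3$ is admissible.

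Every model with $\partial_\lambda\vartheta>V/3$ satisfies

$$\tilde R\ge\Gamma_0b^2\ge\|f^*\|^2+\epsilon^2=\lim_{\lambda\to\infty}\tilde R .$$

Since large ridges are admissible, $\inf\tilde R$ is unchanged by restricting to admissible models. The selected model therefore has

$$R\le\frac{(1+\Delta)^2}{1-\Delta}\inf\tilde R\le(1+5\Delta)\inf\tilde R.\qquad∎$$

### A.4 Conditioning on One Observation

For the lower bounds we choose the model by looking at $o_1$ alone. The other observations remain independent of this choice. In this section the class is $V$-regular.

**Lemma 9.** Suppose that $r_N\le c$. Choose a model from a finite set as a function of $o_1$, and rescale $(f^*,\eta)$ so that $b=1$. Let $q=q(A)$ and $\ell=\ell(g)$ be computed with $\xi=o_1$, and put $\epsilon_1=\eta_1/\sqrt N$. If $|q|+|\ell|\le1/2$, then, conditionally on $o_1$, the following hold with probability at least $1-C/N$:

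$$a_1=\frac{\epsilon_1+\ell}{1+q}+O(r_N),\qquad |a|^2-R=a_1^2-\epsilon_1^2+O(r_N),\qquad |a|^2+R\le CV^4,$$

$$\vartheta(W^{-1})_{11}=\frac1{1+q}+O(r_N),\qquad \vartheta m=1+O(r_N).$$

*Proof.* Let $u=A^{1/2}o_1/\sqrt N$, so that $\|u\|^2+\mu=1+q$. Let $\mathcal L^{(t)}$ be the function $\mathcal L_1$ for the observations $o_2,\dots,o_N$ and the triple

$$\big(A,\ g-tA^{1/2}u,\ (\eta_2,\dots,\eta_N)\big).$$

Expanding the definitions gives

$$\mathcal L_1\big(v'-tu,\,(t,a')\big)=\mathcal L^{(t)}(v',a')+2t(\epsilon_1+\ell)-(1+q)t^2-\epsilon_1^2. \tag{10}$$

Apply Proposition 8 conditionally, with $n=N-1$ and $x=2\log N$, to the three triples $t=-1,0,1$. We may take $\delta=C\sqrt{\log N/N}$.

The operator $\mathcal M_1$ of $\mathcal L^{(t)}$ does not depend on $t$, so the stationary point $(v'_t,a'_t)$ is affine in $t$. Hence the stationary value $j(t)$ and the gap $|a'_t|^2-R(v'_t)$, both computed for $\mathcal L^{(t)}$, are polynomials of degree at most two. By (5) and (6) at the three points, their coefficients are $O(r_N)$. By (4),

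$$\|v'_t\|^2+|a'_t|^2\le CV^4(1+t^2).$$

By (10), $a_1$ is a critical point of $j(t)+2t(\epsilon_1+\ell)-(1+q)t^2$. At $t=a_1$ we have $|a|^2=t^2+|a'_t|^2$ and $R=R(v'_t)+\epsilon_1^2$. This proves the first three claims.

Repeat the argument for the same model with $(f^*,\eta)=(0,\sqrt Ne_1)$, for which $a=\vartheta W^{-1}e_1$. This gives the fourth claim, together with $|\vartheta W^{-1}e_1|^2\le CV^4$.

Finally, let $W'$ be $W$ without its first row and column. Apply Proposition 8 and (2), with $n=N-1$, to each of the $N-1$ pure-noise problems. With conditional probability at least $1-C/N$, every diagonal entry of $\vartheta W'^{-1}$ is $1+O(r_N)$. The last claim follows from the block inversion identity

$$\mathrm{Tr}\,W^{-1}=\mathrm{Tr}\,W'^{-1}+|W^{-1}e_1|^2/(W^{-1})_{11}.\qquad∎$$

**Lemma 10.** Suppose that $C\sqrt{\log N/N}\le\delta\le c\min(\mathfrak w,1)$. There is a finite set of models for which $X=\max(|q(A)|+|\ell(g)|/b)$ lies in $[\delta/2,10\delta]$ with probability at least $1-2/N$.

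*Proof.* By monotone convergence, some finite set has $\mathbb EX\ge\frac12\min(\mathfrak w,1)$. Let $Y$ be as in Lemma 12, for the pairs $(A,g/b)$. That lemma gives $\mathbb EY\ge\delta$.

Removing one model lowers $\mathbb EY$ by at most $3/\sqrt N\le\delta$. Hence some subset has $\mathbb EY\in[\delta,2\delta]$. For this subset, $Y\in[\delta/2,3\delta]$ with probability at least $1-2e^{-N\delta^2/32}$. Conclude with $Y\le X\le3Y+Y^2$. ∎

Rotating $\mathcal O$, $\eta$ and $\omega$ by one orthogonal matrix changes none of $R$, $\rho$, $m$ and $\hat{\mathfrak w}$. It also preserves the law of $\mathcal O$. We use this in both proofs below.

**Proof of Theorem 4.** We may assume that the right side is positive and that $\eta=\sqrt N\epsilon\,e_1$. Let $\delta=c\min(\mathfrak w,1)/\sqrt\Gamma$, with $c$ small. If the constant $C$ in the theorem is large enough, then $N$ is large and the hypotheses of Lemmas 9 and 10 on $r_N$ and $\delta$ hold.

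Take $\xi=o_1$ in Lemma 10, and choose the first model attaining $X$. Rescale so that $b=1$, which gives $\Gamma^{-1/2}\le\epsilon\le1$. Under $o_1\mapsto-o_1$, the chosen model, $X$ and $q$ are unchanged, while $\ell$ changes sign. Hence, with probability at least $\frac12(1-2/N)$, we have both $X\in[\delta/2,10\delta]$ and $q\ell\le0$.

On this event $|\ell|\le\epsilon$, so $t_0=(\epsilon+\ell)/(1+q)$ is nonnegative. Moreover,

$$|t_0-\epsilon|=\frac{|\ell|+\epsilon|q|}{1+q}\ge\frac{\epsilon\delta}4,\qquad\text{so}\qquad |t_0^2-\epsilon^2|\ge\frac{\delta}{4\Gamma}.$$

By Lemma 9, with total probability at least $1/3$,

$$\Big|\frac{|a|^2}R-1\Big|\ge\frac{c\,\delta}{V^4\Gamma}-Cr_N\qquad\text{and}\qquad\rho=(1+O(r_N))|a|^2 .$$

The theorem follows. ∎

**Proof of Theorem 2.** Condition on $\omega$, and rotate so that $\omega=e_1$. Except on a set of $\omega$ of probability at most $C/N$, we have $|\epsilon_1|\le C\epsilon\sqrt{\log N/N}$, where $\epsilon_1=\eta_1/\sqrt N$.

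For the lower bound we may assume that its right side is positive. Choose a model as in the previous proof, now with $\delta=c\min(\mathfrak w,1)$ and with no condition on signs. Lemma 9 gives

$$\hat{\mathfrak w}\ge\Big|\frac{(W^{-1})_{11}}m-1\Big|+\frac{|a_1|}{|a|}\ge\frac{|q|}2+\frac{c|\ell|}{V^2}-Cr_N\ge\frac{c\,\delta}{V^2}-Cr_N .$$

For the upper bound, let $\delta$ be as in the statement. Work on the event constructed in the proof of Theorem 3, with $x=2\log N$. There, for all models, $\vartheta(W^{-1})_{11}$ and $\vartheta m$ are $1+O(V^4\delta)$, and $|a|\ge b/2$. It remains to bound $a_1$.

Apply Proposition 8 to the triples $(A,g,\eta\pm\sqrt Nb\,e_1)$. Their noise vectors lie in one plane. Their values of $b^2$ equal $2b^2\pm2b\epsilon_1\in[b^2,3b^2]$, so the hypothesis holds with $2\delta$. By (2), their saddle values satisfy

$$J_+-J_-=4b(a_1-\epsilon_1).$$

Now (5) gives $|a_1|\le CV^4\delta b$ for all models. ∎

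### A.5 Bounds on the Width

**Proof of Proposition 1.** Put $b_0=\inf b$.

**(a)** First let $M=1$. Let $\alpha_1\ge\alpha_2\ge\dots$ be the eigenvalues of $A$ along the given sequence, extended by zeros if the sequence is finite. Set $\alpha_0=1$ and $\pi_j=\alpha_j-\alpha_{j+1}\ge0$. Then $\sum_{j\ge0}\pi_j=1$ and $\sum_jj\pi_j=\mathrm{Tr}A\le N$.

With $S_j=\sum_{k\le j}(\xi(f^{(k)})^2-1)$, summation by parts gives

$$|q(A)|=\tfrac1N\Big|\sum_j\pi_jS_j\Big|\le2\sup_j\frac{|S_j|}{N+j}.$$

Apply Doob's inequality on the blocks $j\le N$ and $2^iN<j\le2^{i+1}N$, for $i\ge0$. It shows that the right side has mean at most $C/\sqrt N$.

For the linear term, let $f_j$ be $f^*$ minus its projection on $f^{(1)},\dots,f^{(j)}$. Then $g=\sum_j\pi_jf_j$. The sequence $(\xi(f_j))$ has the law of $(\mathsf B(\|f_j\|^2))$, where $\mathsf B$ is a Brownian motion. So, jointly over all models, we may write

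$$\xi(g)=\int\varphi\,d\mathsf B,\qquad \varphi=\sum_j\pi_j\mathbf 1_{[0,\|f_j\|^2]},\qquad \int\varphi^2=\|g\|^2 .$$

Cover $[0,\|f^*\|^2]$ by $I_0=[0,b_0^2]$ and $I_i=[2^{i-1}b_0^2,2^ib_0^2]$ for $i\ge1$. At most $2+\log_2\Gamma_0$ intervals are needed. Put

$$\varphi_i=\varphi(\min I_i),\qquad Z_i=|I_i|^{-1/2}\sup_{t\in I_i}|\mathsf B(t)-\mathsf B(\min I_i)| .$$

Then $\mathbb EZ_i^2\le4$, and the form of $\varphi$ gives $|\int_{I_i}\varphi\,d\mathsf B|\le\varphi_i|I_i|^{1/2}Z_i$. Since $\varphi$ is nonincreasing and at most $1$,

$$\sum_i\varphi_i^2|I_i|\le b_0^2+2\|g\|^2\le3b^2 .$$

Cauchy–Schwarz yields $\mathbb E\sup|\xi(g)|/b\le C\sqrt{\log(2\Gamma_0)}$. This proves the case $M=1$.

For general $M$, the variable $Y$ of Lemma 12 is the maximum of the $M$ variables attached to the individual sequences. Their concentration gives $\mathbb EY\le C\sqrt{D/N}$, and Lemma 12 then bounds $\mathfrak w$.

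**A bracketing bound.** Put $\theta=\Gamma_0^{-1/2}$, so that $\theta\le1$ and $\theta\|f^*\|\le b_0$. Suppose that there are $M'$ pairs of operators $0\preceq A_-\preceq A_+\preceq I$, with $\mathrm{Tr}(A_+-A_-)\le\theta$, such that every model has $A_-\preceq A\preceq A_+$ for one of the pairs. With $g_-=(I-A_-)f^*$, we have

$$|q(A)|\le\max_\pm|q(A_\pm)|+1/N,\qquad \|g_-\|\le2b,$$

$$|\xi(g)-\xi(g_-)|\le b\,\theta^{-1/2}\|(A_+-A_-)^{1/2}\xi\| .$$

The variable multiplying $b$ in the last line is $1$-Lipschitz in $\xi$ and has mean at most $1$. Gaussian concentration, Bernstein's inequality for $q(A_\pm)$ and a union bound now give $\mathfrak w\le C\sqrt{\log(2M')/N}$, provided that $\log M'\le CN$.

To construct such pairs we use the operator monotone function $\psi(t)=t/(1+t)$, for which $A=\psi(T/\vartheta)$. For $P,Q\succeq0$ and $\kappa\ge1$, it satisfies

$$\mathrm{Tr}\,\psi(\kappa P+Q)\le\kappa\,\mathrm{Tr}\,\psi(P)+\mathrm{Tr}\,Q. \tag{11}$$

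**(b)** We may assume that $s\le k$. Here $A=\psi(\sum_jt_jT_{K_j})$ with $t_j=c_j/\vartheta\le e^N$. Round each nonzero $t_j$ down and up to the grid

$$\{0\}\cup\Big\{\tfrac\theta{2s}\big(1+\tfrac\theta{2N}\big)^i:\ i\ge0\Big\}.$$

This defines $A_\pm$, and $t_j^+\le(1+\frac\theta{2N})t_j^-+\frac\theta{2s}$. By (11) and $\mathrm{Tr}A_-\le N$, we get $\mathrm{Tr}(A_+-A_-)\le\theta$. Counting supports and grid points gives $\log M'\le Cs\log(kN\Gamma_0)$.

**(c)** Write $K_l$ for the kernel with lengthscales $l=(l_j)$. Its integral operator has trace one. The Fourier transform of $\prod_jl_j^{-1/2}K_l$ is a fixed multiple of $\exp(-\sum_jl_j\tau_j^2/4)$, which decreases in each $l_j$. Hence, if $l^-\le l\le l^+=(1+\iota)l^-$ coordinatewise, then

$$(1+\iota)^{-d/2}K_{l^+}\preceq K_l\preceq(1+\iota)^{d/2}K_{l^-}.$$

Use a geometric grid of lengthscales with $\iota=c\theta/(dN^{10})$, and round $1/\vartheta\le N^{10}$ down and up to multiples of $\theta/4$. This brackets $T/\vartheta$ between operators whose traces differ by at most $\theta$. Apply $\psi$ and (11). The number of pairs satisfies $\log M'\le Cd\log(N\Gamma_0)$.

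**The lower bound.** For each kernel in the last example, $\partial_\lambda\vartheta\le\vartheta/\lambda\le1+\mathrm{Tr}[T]/(N\lambda)\le3$. The value $\vartheta=1$ is attained at $\lambda=1-|S|/(2N)\ge1/2$, and there $A=T/2$. Choosing $S=\{j:\xi(f^{(j)})^2>1\}$ gives

$$q(A)=\frac1{2N}\sum_{j\le k}\big(\xi(f^{(j)})^2-1\big)_+,$$

whose mean is $ck/N$. ∎

### A.6 Technical Lemmas

**Lemma 11 (Gordon's comparison).** Let $i$ and $j$ range over countable sets, and let $h_{ij}\in\mathcal H$, $a_{ij}\in\mathbb R^n$ and $c_{ij}\in\mathbb R$ be deterministic. Suppose that, for each $i$, at least one of $h_{ij}$ and $a_{ij}$ does not depend on $j$. Let $\xi$ be an observation and let $\zeta\sim\mathcal N(0,I_n)$ be independent of it. Then

$$\mathbb P\Big(\inf_i\sup_j\big[a_{ij}^T\mathcal Oh_{ij}+c_{ij}\big]<0\Big)\le2\,\mathbb P\Big(\inf_i\sup_j\big[|a_{ij}|\xi(h_{ij})+\|h_{ij}\|\zeta^Ta_{ij}+c_{ij}\big]\le0\Big).$$

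*Proof.* Gordon's theorem [15] concerns finite centered Gaussian arrays $P_{ij}$ and $Q_{ij}$ with equal variances. It assumes that $\mathbb EP_{ij}P_{kl}-\mathbb EQ_{ij}Q_{kl}$ is nonpositive for $i=k$ and nonnegative for $i\ne k$. It concludes that

$$\mathbb P(\exists i\ \forall j:\ P_{ij}+c_{ij}<0)\le\mathbb P(\exists i\ \forall j:\ Q_{ij}+c_{ij}<0).$$

This extends to countable arrays by monotone limits, first in $j$ and then in $i$.

As in [16], take $P_{ij}=a_{ij}^T\mathcal Oh_{ij}+Z|a_{ij}|\|h_{ij}\|$, where $Z$ is an independent standard normal variable. Take $Q_{ij}=|a_{ij}|\xi(h_{ij})+\|h_{ij}\|\zeta^Ta_{ij}$. The difference of covariances is

$$\big(|a_{ij}||a_{kl}|-a_{ij}^Ta_{kl}\big)\big(\|h_{ij}\|\|h_{kl}\|-\langle h_{ij},h_{kl}\rangle\big).$$

It is nonnegative, and it vanishes when $i=k$. Restricting to $Z\le0$ gives the factor $2$. ∎

**Lemma 12 (concentration).** Consider countably many pairs $(A,g)$ with $0\preceq A\preceq I$, $\mathrm{Tr}A\le N$ and $\|g\|\le1$. Let $X=\sup(|q(A)|+|\ell(g)|)$, assume that $\mathbb EX<\infty$, and put

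$$Y=\sup\Big(\Big|\sqrt{1+\|A^{1/2}\xi\|^2/N}-\sqrt{1+\mathrm{Tr}A/N}\Big|+|\ell(g)|\Big).$$

Then $Y\le X\le3Y+Y^2$, and

$$\mathbb P(|Y-\mathbb EY|>t)\le2e^{-Nt^2/8},\qquad \mathbb EX\le3\,\mathbb EY+(\mathbb EY)^2+4/N .$$

In particular, if $\mathbb EX+\sqrt{x/N}\le\delta\le1$, then $X\le C\delta$ with probability at least $1-2e^{-x}$.

*Proof.* Let $\phi$ be the absolute difference of the two square roots. Their sum lies between $2$ and $\phi+2\sqrt2$, so $2\phi\le|q(A)|\le3\phi+\phi^2$. This compares $X$ and $Y$. The function $Y$ is $2/\sqrt N$-Lipschitz in $\xi$. The remaining claims follow from Gaussian concentration and the Gaussian Poincaré inequality. ∎

**Lemma 13 (bound on derivatives).** Let $F$ be holomorphic with $|F|\le M$ on $|z|\le r$. Suppose that $|F|\le M\delta$ on $[0,r]$, where $0<\delta\le1/2$. Then

$$|F'(0)|\le CM\delta\log^2(1/\delta)/r .$$

*Proof.* Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $k=\lceil\log_2(1/\delta)\rceil$. Cauchy's estimates give $|F-P|\le M2^{-k}\le M\delta$ on $[0,r/2]$. The Markov brothers' inequality on that interval gives

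$$|F'(0)|=|P'(0)|\le\frac{4k^2}r\max_{[0,r/2]}|P|\le\frac{8k^2M\delta}r.\qquad∎$$
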